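\documentclass[prl,aps,twocolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb,dsfont,enumitem,hyperref}

\def\Tr{\operatorname{Tr}} \def\>{\rangle} \def\<{\langle}
\def\id{\mathsf{id}} \def\openone{\mathds{1}}
\def\rank{\operatorname{rank}}
\def\mE{\mathcal{E}} \def\mN{\mathcal{N}} \def\mR{\mathcal{R}}
\def\mA{\mathcal{A}} \def\mX{\mathcal{X}} \def\mG{\mathcal{G}}
\def\sH{\mathcal{H}} \def\bound{\boldsymbol{\mathsf{L}}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On complete positivity, Markovianity, and data processing\\ when the dimensions of system and environment are fixed, or almost fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Buscemi proved that three properties of a finite-dimensional reference-system-environment state are equivalent: it is a quantum Markov chain, all joint evolutions obey the data-processing inequality, and all of them give completely positive reduced dynamics. His proof lets the system absorb its whole environment, and the equivalence is known to fail when the dimensions are fixed. We show that it holds in full as soon as the system may gain a single level, even if only arbitrarily weak evolutions are tested. With no added level, and for a system of dimension $d\ge2$, complete positivity for all weak unitaries forces a normal form. It forces a Markov chain whenever the environment's state is singular or the reference-system state has operator Schmidt rank above $2d$. When that rank is $d^2$ we find all solutions: the environment is factorized if $d\ge3$, while a qubit admits an explicit family of correlated ones.
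\end{abstract}

\maketitle

An open quantum system that starts out correlated with its environment need not evolve by a completely positive trace-preserving (CPTP) map. Since the exchange between Pechukas and Alicki~\cite{pechukas,alicki}, much work has gone into finding the correlations that are harmless in this respect. Buscemi~\cite{buscemi} gave an information-theoretic answer. He describes the correlations by a state $\rho_{RQE}$ of a reference $R$, the system $Q$, and the environment $E$, and he lets $QE$ evolve by an arbitrary isometry $V:QE\to Q'E'$. The reduced dynamics are then CPTP for all $V$ exactly when the data-processing inequality holds for all $V$, and exactly when $I(R;E|Q)_\rho=0$. This theorem has since been made robust against small errors~\cite{bdw}, and the families of states that it singles out have been described explicitly~\cite{lu}.

The necessity of the Markov condition rests, however, on a drastic evolution: the one with $Q'=QE$, which hands the entire environment over to the observer. The usual open system keeps its Hilbert space. Sargolzahi and Mirafzali~\cite{sm}, taking up an example from Ref.~\cite{dsl}, showed that this difference matters. There is a non-Markov state whose reduced dynamics are CPTP for every unitary on $QE$. Two questions remain. How much must the dimensions change for the theorem to hold? And what can be said if they do not change at all?

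We answer the first question exactly, and the second by a structure theorem. The setting is as follows.
\begin{enumerate}
\item The initial state $\rho_{RQE}$ is arbitrary.
\item The evolution preserves the dimensions of $Q$ and $E$, or adds one level to one of them.
\item Only evolutions in some neighborhood of the trivial one are tested. The neighborhood may be as small as one likes, so only short times are involved.
\end{enumerate}
Our main result is that one added level of the system restores all of Buscemi's equivalences, which is optimal. We then show that, with no added level, the counterexamples have a rigid form and are excluded by simple rank conditions. Finally, we classify them completely when the states of $Q$ that can be prepared from $R$ are tomographically complete.

\medskip\textit{Useful facts.}---Hilbert spaces are finite dimensional unless stated otherwise. Throughout,
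\[
d=\dim\sH_Q\ge2,\qquad n=\dim\sH_E .
\]
The extreme eigenvalues of a Hermitian operator are denoted by $\lambda_{\min}$ and $\lambda_{\max}$. We call $\rho_{RQE}$ a \emph{Markov state} if $I(R;E|Q)_\rho:=I(R;QE)_\rho-I(R;Q)_\rho$ vanishes. By Ref.~\cite{hjpw}, this happens if and only if $\rho_{RQE}=(\id_R\otimes\mR)(\rho_{RQ})$ for a channel $\mR:Q\to QE$, and if and only if
\begin{equation}\label{eq:hjpw}
\rho_{RQE}=\bigoplus_j\rho^j_{RL_j}\otimes\tau^j_{M_jE}
\end{equation}
for some decomposition $\sH_Q=\bigoplus_j\sH_{L_j}\otimes\sH_{M_j}$, positive operators $\rho^j$, and states $\tau^j$.

Measurements on $R$ prepare, or \emph{steer}, states of $QE$. These states span the real vector space
\begin{equation}\label{eq:span}
\mX=\big\{\Tr_R[(P_R\otimes\openone_{QE})\rho_{RQE}]:P_R=P_R^\dag\big\}.
\end{equation}
For $X\in\mX$ we write $X_Q=\Tr_EX$. The number
\[
m=\dim\{X_Q:X\in\mX\}\le d^2
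\]
counts the linearly independent steered states of $Q$. It equals the operator Schmidt rank of $\rho_{RQ}$.

\medskip\textit{The data-processing inequality with one added level.}---Let $\sigma_{RQ'}=\Tr_{E'}[V\rho_{RQE}V^\dag]$. The data-processing inequality for $V$ is the statement
\begin{equation}\label{eq:dpi}
I(R;Q')_\sigma\le I(R;Q)_\rho .
\end{equation}
As in Ref.~\cite{buscemi}, the reduced dynamics of $V$ are called CPTP if some channel $\mE:Q\to Q'$ satisfies $\sigma_{RQ'}=(\id_R\otimes\mE)(\rho_{RQ})$, that is,
\begin{equation}\label{eq:cp}
\Tr_{E'}[VXV^\dag]=\mE(X_Q)\quad\text{for all }X\in\mX .
\end{equation}
Let $Q^+$ and $E^+$ have Hilbert spaces $\sH_Q\oplus\mathbb{C}$ and $\sH_E\oplus\mathbb{C}$. We say that a property holds for all \emph{weak} evolutions if it holds for all isometries in some neighborhood of the natural inclusion. The three theorems below are proved in the Supplemental Material.

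\begin{theorem}\label{theo:main}
For any state $\rho_{RQE}$, these four conditions are equivalent:
\begin{enumerate}[label=\emph{(\alph*)}]
\item Inequality~\eqref{eq:dpi} holds for all weak evolutions $V:QE\to Q^+E$.
\item $I(R;E|Q)_\rho=0$.
\item The reduced dynamics are CPTP for all weak evolutions $V:QE\to Q^+E$.
\item The reduced dynamics are CPTP for all weak evolutions $V:QE\to QE^+$.
\end{enumerate}
\end{theorem}

The output dimension $dn$ used in Ref.~\cite{buscemi} thus drops to $d+1$, however large the environment is. In (d) the system does not change at all. The idea behind (a)$\Rightarrow$(b) is that a coherent leak of amplitude $\theta$ into an empty level changes the mutual information at order $\theta^2\log(1/\theta^2)$, with a coefficient that is never negative. Inequality~\eqref{eq:dpi} forces this coefficient to vanish.

The added level in (a) cannot be traded for any enlargement of $E$. Take $R=R_1R_2$, let $R_1Q$ be maximally entangled, and let $R_2E$ be in any non-product state. Then $I(R;E|Q)_\rho>0$, but $I(R;Q)_\rho=2\log d$ is already the largest value available to a $d$-level system. Nor can the added level be dropped from (c) or (d), by Ref.~\cite{sm} or the first example below.

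\medskip\textit{Assuming complete positivity at fixed dimensions.}---Call $\rho_{RQE}$ \emph{locally CP} if the reduced dynamics are CPTP for all unitaries on $\sH_Q\otimes\sH_E$ in some neighborhood of the identity. Our second result describes the locally CP states that are not Markov.

\begin{theorem}\label{theo:fixed}
Let $\rho_{RQE}$ be locally CP, with $I(R;E|Q)_\rho>0$. Then:
\begin{enumerate}[label=\emph{(\roman*)}]
\item Both $\rho_Q$ and $\rho_E$ are invertible, and $\dim\ker\rho_{QE}\le n-2$.
\item There is a decomposition $\sH_Q=\bigoplus_j\sH_{L_j}\otimes\sH_{M_j}$ in which
\begin{equation}\label{eq:normal}
\rho_{RQE}=\bigoplus_j\Big[\rho^j_{RL_j}\otimes\tau^j_{M_jE}+\openone_{L_jM_j}\otimes\Delta^j_{RE}\Big].
\end{equation}
Here $\rho^j\ge0$, $\tau^j$ is a state, $\Delta^j$ is Hermitian with $\Tr_E\Delta^j=0$, and $\Delta^j=0$ unless $\dim\sH_{M_j}=1$.
\item $m\le2d$. If the steered states of $Q$ commute with one another, then $m\le2$.
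\item For any two-outcome measurement on $R$, the optimal probabilities $p_{QE}$ and $p_Q$ of guessing its outcome from $QE$ and from $Q$ satisfy
\begin{equation}\label{eq:guess}
p_{QE}-p_Q\le\frac{2(n-1)\,\lambda_{\min}(\rho_E)}{d-1}<\frac2{d-1}.
\end{equation}
\end{enumerate}
\end{theorem}

Consequently, whenever a state violates one of the conditions in (i) or (iii), complete positivity for weak \emph{unitaries} is equivalent to the Markov condition. The criterion $m>2d$ involves $\rho_{RQ}$ alone, so it can be checked without access to the environment. The equivalence also holds for every state when $E$ is separable and infinite dimensional, as we show in the Supplemental Material. The decomposition in Ref.~\cite{lu} concerns families that admit a completely positive assignment $Q\to QE$. No such assignment is available here, and the terms $\Delta^j$ are the only possible departure from~\eqref{eq:hjpw}.

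Theorem~\ref{theo:fixed} gives necessary conditions, and we do not claim that they are sufficient. For $m=d^2$ there is a complete answer.

\begin{theorem}\label{theo:complete}
If $m=d^2$, these three conditions are equivalent:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\rho_{RQE}$ is locally CP.
\item The reduced dynamics are CPTP for every unitary on $\sH_Q\otimes\sH_E$.
\item For a state $\tau$ and a traceless Hermitian $\Delta$,
\begin{equation}\label{eq:qubit}
\rho_{RQE}=\rho_{RQ}\otimes\tau_E+\rho_R\otimes\openone_Q\otimes\Delta_E ,
\end{equation}
where $\Delta=0$ if $d\ge3$, and $\lambda_{\max}(\Delta)\le\lambda_{\min}(\tau+\Delta)$ if $d=2$.
\end{enumerate}
Such a state is Markov if and only if $\Delta=0$.
\end{theorem}

\medskip\textit{First example: sharpness of the bounds.}---The following is a variant of the example in Refs.~\cite{dsl,sm}. Let $n\ge2$, and let $\tau$ be a state of $E$ with $\ell=\lambda_{\min}(\tau)>0$. Let $\Delta\neq0$ be Hermitian and traceless with $\|\Delta\|_\infty\le\ell/(d-1)$, and let $\gamma$ be a state with $\gamma+\Delta\ge0$. Put
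\begin{gather*}
G=|0\>\<0|\otimes\Delta+\frac{\openone-|0\>\<0|}{d-1}\otimes\tau,\\
\omega^0=|0\>\<0|\otimes\gamma,\qquad\omega^1=\tfrac12(\omega^0+G),
\end{gather*}
and $\rho_{RQE}=\frac12\sum_{i=0,1}|i\>\<i|_R\otimes\omega^i_{QE}$.

The $n$ smallest eigenvalues of $G$ are those of $\Delta$, and they add up to zero. Thus $G$ has nonnegative trace against every projection of rank $n$, so $\Tr_E[UGU^\dag]$ is a state for every unitary $U$. A channel satisfying~\eqref{eq:cp} is now at hand: test whether $Q$ is in $|0\>$, and prepare $\Tr_E[U\omega^0U^\dag]$ if it is and $\Tr_E[UGU^\dag]$ if it is not. Yet $\rho_{RQE}$ is not Markov, because $\|G\|_1=\|G_Q\|_1+\|\Delta\|_1$ and no channel increases the trace norm.

The steered states of $Q$ commute and $m=2$, so the second bound in (iii) is attained. If $\Delta$ has rank two and $\gamma$ is maximally mixed on its support, then $\dim\ker\rho_{QE}=n-2$, so the bound in (i) is attained. Finally, take $\gamma=\tau$, and let $\Delta$ have each eigenvalue $\pm\ell/(d-1)$ with multiplicity $\lfloor n/2\rfloor$. Then $\rho_E=\tau+\Delta/4$, so $\lambda_{\min}(\rho_E)\le5\ell/4$. The choice $P_R=\operatorname{diag}(-\frac12,1)$ in~\eqref{eq:span} gives $X=G/4$. For the measurement $(\openone\pm P_R)/2$ this means
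\[
p_{QE}-p_Q=\frac{\|\Delta\|_1}{8}\ge\frac{(n-1)\,\lambda_{\min}(\rho_E)}{10\,(d-1)} .
\]
The first bound in~\eqref{eq:guess} is therefore optimal up to a factor $20$, for all $d,n\ge2$.

\medskip\textit{Second example: a correlated qubit.}---Let $R$, $Q$, and $E$ be qubits, let $\Phi^+$ be maximally entangled, and take
\[
\rho_{RQE}=\frac12\,\Phi^+_{RQ}\otimes\frac{\openone_E}2+\frac12\,\frac{\openone_{RQ}}4\otimes|0\>\<0|_E .
\]
This is~\eqref{eq:qubit} with $\tau=\openone/2$ and $\Delta=\sigma_z/8$. The steered states of $Q$ fill a ball, so each unitary determines its reduced map uniquely. By Theorem~\ref{theo:complete} that map is always CPTP, although the state is not Markov. Here $m=4$, so the bound $m\le2d$ is attained for $d=2$. We do not know the best bound for $d\ge3$.

\medskip\textit{Third example: the initial factorization condition.}---The derivations of initial factorization in Refs.~\cite{pechukas,buscemi} assume that every state of $Q$ can be prepared, including the pure ones. For $d\ge3$, Theorem~\ref{theo:complete} needs only a tomographically complete set of steered states, however noisy and close together, and CPTP dynamics for weak unitaries. The second example shows that this fails for $d=2$.

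\appendix
\onecolumngrid
\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}\textbf{Supplemental Material}\end{center}

We write $\bound(\sH)$ for the operators on $\sH$ and omit identity factors. Logarithms are natural. Inverses and logarithms of positive operators are taken on the support and set to zero on the kernel. The positive and negative parts of a Hermitian operator, or of a real number, are $Z_\pm\ge0$.

\section{Proof of Theorem~\ref{theo:main}}

The implications (b)$\Rightarrow$(c), (b)$\Rightarrow$(d), and (c)$\Rightarrow$(a) are as in Ref.~\cite{buscemi}: take $\mE=\Tr_{E'}[V\mR(\cdot)V^\dag]$, and use data processing for channels. If (d) holds, then $\rho$, viewed as a state of $RQE^+$, is locally CP and has a singular marginal on $E^+$. It is therefore Markov by Theorem~\ref{theo:fixed}(i), which is proved independently in the next section. It remains to show (a)$\Rightarrow$(b).

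View $\rho$ as a state of $RQ^+E$, and denote the added level by $|*\>$. By (a), no unitary on $Q^+E$ close to the identity increases $S(Q^+)-S(RQ^+)$.

\medskip\emph{Step 1: an entropy expansion.} Let $\sigma(\theta)=\sigma+\theta\sigma_1+\theta^2\sigma_2+\cdots$ be a family of states, analytic for real $\theta$ near $0$, and let $N$ project onto $\ker\sigma$. Then
\begin{equation}\label{eq:expand}
S(\sigma(\theta))=S(\sigma)-\theta\Tr[\sigma_1\log\sigma]+\theta^2\log(\theta^{-2})\,\Tr\big[N(\sigma_2-\sigma_1\sigma^{-1}\sigma_1)\big]+O(\theta^2).
\end{equation}
Indeed, the eigenvalues can be chosen analytic in $\theta$~\cite{kato}. Those that vanish at $\theta=0$ are nonnegative, so they have the form $a_i\theta^2+O(\theta^3)$. Each contributes $a_i\theta^2\log(\theta^{-2})+O(\theta^2)$ to the entropy, and second-order perturbation theory gives $\sum_ia_i=\Tr[N(\sigma_2-\sigma_1\sigma^{-1}\sigma_1)]$. The other eigenvalues contribute the first two terms of~\eqref{eq:expand}, up to $O(\theta^2)$.

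\medskip\emph{Step 2: the logarithmic term.} Fix a Hermitian operator $B$ on $E$, and put
\[
Y=\Tr_E[B\rho_{RQE}],\qquad Y_Q=\Tr_RY,\qquad T=Y_Q\rho_Q^{-1}.
\]
The operator $Y$ is Hermitian, and $\pm Y\le\|B\|_\infty\rho_{RQ}$ shows that it is supported within the support of $\rho_{RQ}$. For $|v\>\in\sH_Q$ let $K=|*\>\<v|\otimes B$ and $U=e^{\theta(K-K^\dag)}$. Since $K^\dag\rho=0$ and $K^2=0$,
\[
U\rho U^\dag=\rho+\theta(K\rho+\rho K^\dag)+\theta^2\big(K\rho K^\dag-\tfrac12K^\dag K\rho-\tfrac12\rho K^\dag K\big)+O(\theta^3).
\]
For the marginal on $RQ^+$ we have $\sigma_1=|*\>\<v|Y+Y|v\>\<*|$. The linear term of~\eqref{eq:expand} vanishes, and the coefficient of $\theta^2\log(\theta^{-2})$ is $\Tr[K\rho K^\dag]-\<v|\Tr_R[Y\rho_{RQ}^{-1}Y]|v\>$. The same holds for the marginal on $Q^+$, with $Y_Q\rho_Q^{-1}Y_Q$ in place of $\Tr_R[Y\rho_{RQ}^{-1}Y]$. The mutual information thus changes by $\theta^2\log(\theta^{-2})\<v|D|v\>+O(\theta^2)$, where
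\[
D=\Tr_R[Y\rho_{RQ}^{-1}Y]-Y_Q\rho_Q^{-1}Y_Q=\Tr_R\big[(Y-T\rho_{RQ})\,\rho_{RQ}^{-1}\,(Y-T\rho_{RQ})^\dag\big]\ge0 .
\]
Since $v$ is arbitrary, (a) forces $D=0$. As $Y-T\rho_{RQ}$ also vanishes on $\ker\rho_{RQ}$, we obtain
\begin{equation}\label{eq:bs}
Y=T\rho_{RQ},\qquad Y_Q=T\rho_Q .
\end{equation}
Taken for all $B$, this is the Belavkin--Staszewski Markov condition of Ref.~\cite{bs}, which is weaker than (b).

\medskip\emph{Step 3: the linear term.} Now use $U=e^{-i\theta A\otimes B}$, with $A$ Hermitian on $Q$. By~\eqref{eq:expand} and (a), applied with both signs of $\theta$,
\begin{equation}\label{eq:stat}
\Tr\big([A,Y]\log\rho_{RQ}\big)=\Tr\big([A,Y_Q]\log\rho_Q\big).
\end{equation}
By linearity this holds for every operator $A$ on $Q$, and we choose $A=T^\dag$. This choice turns~\eqref{eq:stat} into a case of equality in a monotonicity inequality, which we treat by the resolvent method of Refs.~\cite{petz,jr}.

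Let $Y_{ab}$ be the matrix elements of $Y$ between eigenvectors of $\rho_{RQ}$ with eigenvalues $p_a,p_b>0$. By~\eqref{eq:bs}, $T_{ab}=Y_{ab}/p_b$. The left side of~\eqref{eq:stat} is therefore
\begin{equation}\label{eq:integral}
\sum_{a,b}\frac{|Y_{ab}|^2}{p_b}\log\frac{p_b}{p_a}=\int_0^\infty\Big(q_s-\frac{\Tr[T\rho_QT^\dag]}{1+s}\Big)ds,\qquad q_s:=\sum_{a,b}\frac{|Y_{ab}|^2}{p_a+sp_b}.
\end{equation}
The right side of~\eqref{eq:stat} is the same integral with $q_s$ replaced by its analogue $q_s^Q$, built from $Y_Q$ and $\rho_Q$. For $s>0$,
\begin{equation}\label{eq:var}
q_s=\max_Z\big\{2\operatorname{Re}\Tr[Z^\dag Y]-\Tr[Z^\dag\rho_{RQ}Z]-s\Tr[Z\rho_{RQ}Z^\dag]\big\},
\end{equation}
and every maximizer has $Z_{ab}=Y_{ab}/(p_a+sp_b)$. Restricting $Z$ to operators on $Q$ gives $q_s^Q$, so $q_s\ge q_s^Q$. The two integrals agree, so by continuity $q_s=q^Q_s$ for all $s>0$.

Let $Z_s$ be the maximizer for $q_s^Q$ that is supported within the support of $\rho_Q$. Then $\openone_R\otimes Z_s$ maximizes~\eqref{eq:var}, so its matrix elements are $Y_{ab}/(p_a+sp_b)$. Put $Z=\pi^{-1}\int_0^\infty s^{-1/2}Z_s\,ds$, and use
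\[
\frac1\pi\int_0^\infty\frac{s^{-1/2}\,ds}{p+sp'}=\frac1{\sqrt{pp'}} .
\]
In the eigenbasis of $\rho_Q$ this gives $Z=\rho_Q^{-1/2}Y_Q\rho_Q^{-1/2}$. In the eigenbasis of $\rho_{RQ}$ it gives $Y=\rho_{RQ}^{1/2}Z\rho_{RQ}^{1/2}$. Since $B$ was arbitrary,
\[
\rho_{RQE}=\rho_{RQ}^{1/2}\,\rho_Q^{-1/2}\,\rho_{QE}\,\rho_Q^{-1/2}\,\rho_{RQ}^{1/2}.
\]
Thus $\rho_{RQE}$ is obtained from $\rho_{QE}$ by a channel $Q\to RQ$. It follows that $I(RQ;E)_\rho=I(Q;E)_\rho$, which is (b).\qed

\section{Proof of Theorem~\ref{theo:fixed}, parts (i) and (iv)}

We use the following result of Jen\v{c}ov\'a and Petz (Theorems~4 and~2 of Ref.~\cite{jencova}, see also Ref.~\cite{petz}), which is valid in infinite dimensions as well. Let $\omega,\sigma$ be states with $\omega\le c\sigma$ for some $c$, and let a channel $\mN$ preserve $\|\omega-s\sigma\|_1$ for all $s\ge0$. Then the Petz recovery channel, which depends only on $\mN$ and $\sigma$, maps $\mN(\omega)$ to $\omega$. Taking $\mN=\Tr_E$, $\sigma=\rho_{QE}$, and $\omega$ any steered state, we get
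\begin{equation}\label{eq:norm}
\rho_{RQE}\text{ is Markov}\quad\Longleftrightarrow\quad\|X\|_1=\|X_Q\|_1\ \text{ for all }X\in\mX .
\end{equation}

\begin{lemma}\label{lem:order}
Let $\rho_{RQE}$ be locally CP, and let $X\in\mX$. Let $\Pi_+,\Pi_0,\Pi_-$ project onto the positive, null, and negative spectral subspaces of $X_Q$. Then $X=X^{>}\oplus X^0\oplus X^{<}$ is block diagonal with respect to these three projections (tensored with $\openone_E$), and every eigenvalue of an earlier block is at least as large as every eigenvalue of a later one. Moreover $\Tr X^0=0$, and $X^0=0$ if $\rank\Pi_0\ge2$.
\end{lemma}

\begin{proof}
Let $\Pi$ be any projection with $\Pi_+\le\Pi\le\Pi_++\Pi_0$. For $U$ near the identity,~\eqref{eq:cp} gives
\[
\Tr[\Pi\,UXU^\dag]=\Tr[\Pi\,\mE(X_Q)]\le\Tr(X_Q)_+=\Tr[\Pi X].
\]
The left side thus has a local maximum at $U=\openone$, and its first variation gives $[X,\Pi\otimes\openone_E]=0$. Take eigenvectors of $X$ in the range and in the kernel of $\Pi\otimes\openone_E$, with eigenvalues $\alpha$ and $\beta$. Rotating their plane by an angle $t$ changes the left side by $(\beta-\alpha)\sin^2t$, so $\alpha\ge\beta$. The choices $\Pi=\Pi_+$ and $\Pi=\Pi_++\Pi_0$ prove the first claim. Also $\Tr X^0=\Tr[\Pi_0X_Q]=0$.

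If $\Pi_0=\Pi'+\Pi''$ with nonzero projections $\Pi',\Pi''$, use $\Pi=\Pi_++\Pi'$ and $\Pi=\Pi_++\Pi''$. Then $X^0$ splits into two blocks whose spectra are ordered both ways. Hence $X^0$ is scalar, and so zero.
\end{proof}

Let $X$ be given by~\eqref{eq:span} with $\|P_R\|_\infty\le1$, so that $-\rho_{QE}\le X\le\rho_{QE}$. Let $\xi_1\ge\dots\ge\xi_{dn}$ be its eigenvalues, and let $r$ be the number of positive eigenvalues of $X_Q$. By Lemma~\ref{lem:order}, $\Tr(X_Q)_+=\sum_{i\le rn}\xi_i$. Hence
\begin{equation}\label{eq:gap}
\tfrac12\big(\|X\|_1-\|X_Q\|_1\big)=\sum_{i\le rn}(\xi_i)_-+\sum_{i>rn}(\xi_i)_+ .
\end{equation}
Suppose that this is positive. Exactly one of the two sums is then nonzero. Put $W=X-t\rho_{QE}\in\mX$, with $t$ chosen by continuity as follows. If the first sum is nonzero, take $t\in[0,1]$ such that the $r$th largest eigenvalue of $W_Q$ vanishes. If the second is nonzero, take $t\in[-1,0]$ such that the $(r+1)$st vanishes.

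Apply Lemma~\ref{lem:order} to $W$. Since $W^0$ is traceless, $W^>\ge0\ge W^<$. In the first case $W\le X$, and the $rn$ largest eigenvalues of $W$ belong to $W^>\oplus W^0$. In the second case $W\ge X$, and the $(d-r)n$ smallest belong to $W^0\oplus W^<$. Either way,~\eqref{eq:gap} is at most $\Tr(W^0)_-=\Tr(W^0)_+$.

In particular $W^0\ne0$, so $\ker W_Q$ is one dimensional, and $W^0$ is an $n\times n$ block with eigenvalues of both signs. Let $g=\min\{\lambda_{\max}(W^0),-\lambda_{\min}(W^0)\}>0$. Then
\[
\Tr(W^0)_\pm\le(n-1)g,\qquad W^>\ge g,\qquad W^<\le-g .
\]
This has two consequences. First, $\ker\rho_{QE}\subseteq\ker W=\ker W^0$ has dimension at most $n-2$. Second, let $|e\>$ be a unit eigenvector of $\rho_E$ for its smallest eigenvalue, and let $\Pi_\pm$ now refer to $W_Q$. Since $\pm W\le2\rho_{QE}$,
\[
0<(d-1)g\le\Tr\big[\big((\Pi_+-\Pi_-)\otimes|e\>\<e|\big)W\big]\le2\lambda_{\min}(\rho_E).
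\]

By~\eqref{eq:norm}, a non-Markov state has some $X$ for which~\eqref{eq:gap} is positive. So $\dim\ker\rho_{QE}\le n-2$ and $\rho_E$ is invertible. A singular $\rho_Q$ would give $\dim\ker\rho_{QE}\ge n$, and (i) follows. Every two-outcome measurement on $R$ has the form $(\openone\pm P_R)/2$, and Helstrom's formula identifies $p_{QE}-p_Q$ with~\eqref{eq:gap}. This is either zero or at most $(n-1)g\le2(n-1)\lambda_{\min}(\rho_E)/(d-1)$. Since $\lambda_{\min}(\rho_E)\le1/n$, (iv) follows.\qed

\medskip\emph{Infinite-dimensional environments.} Let $\sH_E$ be separable and infinite dimensional, and let $\rho_{RQE}$ be locally CP for the operator norm. Each $X\in\mX$ is trace class, and Lemma~\ref{lem:order} holds with the same proof. Each block that is present now has $0$ in its spectrum. If $X_Q$ is indefinite, the ordering therefore gives $X^>\ge0\ge X^0\oplus X^<$, so $\|X\|_1=\|X_Q\|_1$. If $X_Q\ge0$, choose $t\ge0$ such that $W=X-t\rho_{QE}$ has a positive singular marginal $W_Q$. Either $W_Q=0$, and then $W=0$ by the lemma, or $W^>\ge0\ge W^0$, and then $W^0=0$ because it is traceless. Thus $X\ge W\ge0$, and the norms agree again. The case $X_Q\le0$ is symmetric. By~\eqref{eq:norm}, $\rho_{RQE}$ is Markov.

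\section{A lemma on commutators}

The next lemma is akin to results on commuting maps~\cite{bresar} and on parallel normal fields of orbits~\cite{olmos}. The operator $h$ in its proof plays the role of a shape operator. The argument is self-contained.

\begin{lemma}\label{lem:comm}
Let $x,y$ be linear maps from $\mX$ to the Hermitian operators on $\mathbb{C}^N$, such that only scalars commute with all $x(X)$. Suppose that, for all finite families $A_i\in\bound(\mathbb{C}^N)$ and $X_i\in\mX$,
\[
\sum_i[A_i,x(X_i)]=0\quad\Longrightarrow\quad\sum_i[A_i,y(X_i)]=0 .
\]
Then $y(X)=c\,x(X)+\delta(X)\openone$ for a real number $c$ and a real linear functional $\delta$.
\end{lemma}

\begin{proof}
The hypothesis with a single term shows that $y(X)$ is a function of $x(X)$ for each $X$. Let $x_i,y_i$ be the images of a basis of $\mX$. The hypothesis is an inclusion between the kernels of two linear maps, so the ranges of their adjoints satisfy the reverse inclusion. That is, for every $A$ there is an operator $h(A)$ with
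\[
[A,y_i]=[h(A),x_i]\quad\text{for all }i .
\]
It is unique up to a scalar, so $h$ is a linear operator on $\bound(\mathbb{C}^N)/\mathbb{C}\openone$. The maps $[\cdot,x_i]$ and $[\cdot,y_i]$ commute and are Hilbert--Schmidt self-adjoint. Hence $h$ is self-adjoint for the inner product $\sum_i\Tr([A,x_i]^\dag[A',x_i])$. Its eigenspaces are the nonzero quotients $\mG_c/\mathbb{C}\openone$, $c\in\mathbb{R}$, where
\[
\mG_c=\{A:[A,y(X)-c\,x(X)]=0\text{ for all }X\in\mX\}
\]
is a unital $*$-algebra. These algebras therefore span $\bound(\mathbb{C}^N)$, and
\begin{equation}\label{eq:count}
\sum_c(\dim\mG_c-1)=N^2-1 .
\end{equation}

Fix $X$, and write $x(X)=\sum_a\xi_a\Pi_a$ and $y(X)=\sum_a\eta_a\Pi_a$, with distinct $\xi_a$ and spectral projections $\Pi_a$ of rank $k_a$. We claim that the points $(\xi_a,\eta_a)$ are collinear. Below, a \emph{line} is a straight line through at least two of them, and $\Pi_\ell=\sum_{a\in\ell}\Pi_a$. \emph{Off-diagonal} refers to the blocks $\Pi_aA\Pi_b$ with $a\ne b$. The off-diagonal operators form the range of $[\cdot,x(X)]$.

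An element of $\mG_c$ can have a nonzero off-diagonal block $(a,b)$ only if the line through $a$ and $b$ has slope $c$. Since the algebras span everything, any off-diagonal operator made of such blocks is the off-diagonal part of an element of $\mG_c$. In particular:
\begin{quote}
$(\dagger)$ No nonzero off-diagonal operator made of blocks along lines of slope $c$ is orthogonal to $\mG_c$.
\end{quote}
We also note that, for non-scalar Hermitian $S,S'$ on the same space, the ranges of $[\cdot,S]$ and $[\cdot,S']$ share a nonzero element $F$. If $S$ and $S'$ do not commute, take $F=[S,S']$. If they do, take $F=|u\>\<w|$ for joint eigenvectors on which both $S$ and $S'$ take different values. Such vectors exist, because the joint spectrum lies in no horizontal or vertical straight line.

The algebra $\mG_c$ acts on the range of $\Pi_\ell$ for each line $\ell$ of slope $c$. This action is irreducible. Otherwise it would commute with a non-scalar Hermitian $S$, and the range of $[\cdot,S]$ would be orthogonal to $\mG_c$. Taking $S'$ to be the restriction of $x(X)$, we would get an $F$ contradicting $(\dagger)$. Different lines $\ell,\ell'$ of slope $c$ give inequivalent actions. Otherwise, identify the two spaces by a unitary intertwiner and let $S,S'$ be the two restrictions of $x(X)$; then $F\oplus(-F)$ contradicts $(\dagger)$. It follows that $\dim\mG_c\ge\sum_{\ell\text{ of slope }c}(\rank\Pi_\ell)^2$.

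Let $\nu$ be the number of lines, and $r_a$ the number of lines through the point $a$. Each pair of points lies on exactly one line, so~\eqref{eq:count} gives
\[
N^2-1\ge\sum_\ell\big[(\rank\Pi_\ell)^2-1\big]=N^2+\sum_a(r_a-1)k_a^2-\nu .
\]
If the points were not collinear, every $r_a$ would be at least $2$. Then $\sum_a(r_a-1)k_a^2\ge\frac12\sum_ar_a\ge\nu$, a contradiction. This proves the claim.

Modulo scalars, $y(X)$ is thus a real multiple of $x(X)$ for every $X$. So $x(X)\mapsto y(X)$ is a well-defined linear operator on the range of $x$ modulo scalars, and all its nonzero vectors are eigenvectors. Such an operator is a multiple of the identity.
\end{proof}

\section{Proof of Theorem~\ref{theo:fixed}, parts (ii) and (iii)}

By (i), $\rho_Q$ is invertible. The Koashi--Imoto decomposition~\cite{ki} of the steered states of $Q$ reads
\[
\sH_Q=\bigoplus_j\sH_{L_j}\otimes\sH_{M_j},\qquad X_Q=\bigoplus_jx_j(X)\otimes\omega_j\quad(X\in\mX),
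\]
with linear maps $x_j$ and fixed invertible states $\omega_j$. Van Luijk and Wilming (Theorem~C and Eq.~(1.16) of Ref.~\cite{vlw}) proved that its algebra $\mA=\bigoplus_j\bound(\sH_{L_j})\otimes\openone_{M_j}$ is generated by the positive spectral projections $\Pi_+$ of the operators $X_Q$. Invertible $X_Q$ suffice, as one sees by replacing $X$ with $X-\varepsilon\rho_{QE}$ and letting $\varepsilon\downarrow0$. By finite dimensionality, finitely many of them suffice. It also follows that only scalars commute with all $x_j(X)$.

Put $d_j=\dim\sH_{L_j}$. We write $X_Q=\hat X\Omega$, where $\hat X=\bigoplus_jx_j(X)\otimes\openone$ lies in $\mA$ and $\Omega=\bigoplus_j\openone\otimes\omega_j$ lies in the commutant $\mA'$.

\medskip\emph{Step 1: Kraus operators at short times.} Let $H$ be Hermitian on $QE$. For small $t$ choose any channel $\mE_t$ satisfying~\eqref{eq:cp} for $e^{-itH}$, with Kraus operators $K_a$, $a=1,\dots,d^2$. We assume no continuity in $t$. For $X\in\mX$,
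\begin{equation}\label{eq:first}
\mE_t(X_Q)=X_Q-it\Tr_E[H,X]+O(t^2).
\end{equation}
Let $X_Q$ be invertible, with smallest singular value $s$ and positive spectral projection $\Pi$. By Lemma~\ref{lem:order}, $\Pi\otimes\openone_E$ commutes with $X$. Hence
\[
O(t^2)=\Tr\big[\Pi\big(X_Q-\mE_t(X_Q)\big)\big]=\Tr\big[(\openone-\Pi)\mE_t((X_Q)_+)\big]+\Tr\big[\Pi\,\mE_t((X_Q)_-)\big]\ge s\sum_a\big\|[K_a,\Pi]\big\|_2^2 .
\]
Finitely many such $\Pi$ generate $\mA$. Therefore $K_a=C_a+G_a$, with $C_a\in\mA'$ bounded and $G_a=O(t)$. We draw two conclusions.

First, $\mE_t(X_Q)=\sum_a\big(K_a\Omega C_a^\dag\hat X+\hat XC_a\Omega G_a^\dag\big)+O(t^2)$. The maps $X\mapsto S\hat X+\hat XS'$ on $\mX$ form a finite-dimensional, hence closed, complex vector space, which contains $X\mapsto X_Q$. Letting $t\to0$ in~\eqref{eq:first}, we find operators $S,S'$ on $Q$, depending on $H$, such that
\begin{equation}\label{eq:F1}
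\Tr_E[H,X]=S\hat X+\hat XS'\quad\text{for all }X\in\mX .
\end{equation}
By linearity, this extends to non-Hermitian $H$.

Second, put $J=\sum_aG_a^\dag C_a$. Trace preservation gives $\sum_aC_a^\dag C_a=\openone-J-J^\dag+O(t^2)$, so the adjoint channel satisfies $\mE_t^\dag(A)=A+[J,A]+O(t^2)$ for $A\in\mA$. Thus $\Tr[A(\mE_t(X_Q)-X_Q)]=\Tr(J[A,X_Q])+O(t^2)$. If $A_i\in\mA$ and $X_i\in\mX$ satisfy $\sum_i[A_i,(X_i)_Q]=0$, comparison with~\eqref{eq:first} gives $\sum_i\Tr(A_i[H,X_i])=0$. As $H$ is arbitrary,
\begin{equation}\label{eq:F2}
\sum_i[A_i,(X_i)_Q]=0\quad\Longrightarrow\quad\sum_i[A_i\otimes\openone_E,X_i]=0\qquad(A_i\in\mA,\ X_i\in\mX).
\end{equation}

\medskip\emph{Step 2: the normal form.} Applying~\eqref{eq:F2} to the central projections of $\mA$ shows that $X=\bigoplus_jX^{(j)}$, with $X^{(j)}$ acting on $L_jM_jE$. For Hermitian $B$ on $M_jE$, it also shows that Lemma~\ref{lem:comm} applies to $x_j$ and $y(X)=\Tr_{M_jE}[BX^{(j)}]$. Letting $B$ run over a basis, we obtain
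\begin{equation}\label{eq:block}
X=\bigoplus_j\big[x_j(X)\otimes\tau^j+\openone_{L_j}\otimes\Delta_j(X)\big],
\end{equation}
where $\tau^j$ and $\Delta_j(X)$ are Hermitian operators on $M_jE$, and $\Delta_j$ is linear. If $d_j=1$ the splitting is not unique, and we fix it by requiring $\Delta_j(\rho_{QE})=0$. In all cases, tracing out $E$ gives $\Tr_E\tau^j=\omega_j$ and $\Tr_E\Delta_j(X)=0$. For $d_j\ge2$ this uses the fact that some $x_j(X)$ is not scalar.

The maps $\Delta_j$ have two properties.
\begin{enumerate}[label=(P\arabic*)]
\item If $x_j(X)$ is singular and $\dim\ker X_Q\ge2$, then $\Delta_j(X)=0$.
\item If $\Delta_j\ne0$, then $\Delta_j(X)\ne0$ for some $X$ with $x_j(X)$ singular.
\end{enumerate}
For (P1), take a unit vector $v\in\ker x_j(X)$. On $v\otimes\sH_{M_jE}$ the operator $X$ acts as $\Delta_j(X)$, and this is part of the block $X^0$, which vanishes by Lemma~\ref{lem:order}. For (P2), note that for each $X$ some real $t$ makes $x_j(X-t\rho_{QE})$ singular. This settles the case $d_j=1$. If $d_j\ge2$, some $x_j(X)$ is not proportional to $x_j(\rho_{QE})$, and for that $X$ there are two such values of $t$. The elements with singular $x_j$ then span $\rho_{QE}$, and hence all of $\mX$.

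By (P1) and (P2), $\Delta_j=0$ whenever $\dim\sH_{M_j}\ge2$. It remains to check that $\tau^j\ge0$. If $\Delta_j=0$ or $d_j=1$, this follows from $\rho_{QE}\ge0$. Otherwise, choose $X$ such that $x_j(X)$ is singular and has an eigenvalue $s>0$. Lemma~\ref{lem:order} gives
\begin{equation}\label{eq:sorted}
\lambda_{\min}\big(s\tau^j+\Delta_j(X)\big)\ge\lambda_{\max}\big(\Delta_j(X)\big),
\end{equation}
so $\tau^j\ge0$ again. Finally, $x_j(X)$ and $\Delta_j(X)$ are linear in the operator $P_R$ of~\eqref{eq:span}. They can therefore be written as $\Tr_R[P_R\rho^j_{RL_j}]$ and $\Tr_R[P_R\Delta^j_{RE}]$, where $\rho^j\ge0$ is the $j$th block of $\rho_{RQ}$ traced over $M_j$. Equation~\eqref{eq:block} becomes~\eqref{eq:normal}, which proves (ii).

\medskip\emph{Step 3: a bound within one block.} Let $m_j=\dim x_j(\mX)$. We show that
\begin{equation}\label{eq:mj}
\Delta_j\ne0\quad\Longrightarrow\quad m_j\le2d_j ,
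\end{equation}
using the standard rank count for extreme points of semidefinite constraints~\cite{pataki}. The positive operators in $x_j(\mX)$ form a closed pointed cone containing the invertible element $x_j(\rho_{QE})$. Its extreme rays therefore span $x_j(\mX)$. Let $Z$ generate such a ray and have rank $r$. If $Z'\in x_j(\mX)$ is supported within the support of $Z$, then $Z\pm\varepsilon Z'\ge0$ for small $\varepsilon$, so $Z'$ is a multiple of $Z$. Hence $m_j\le1+d_j^2-r^2$. If $m_j>2d_j$, this forces $r\le d_j-2$. By (P1), $\Delta_j(X)$ then vanishes whenever $x_j(X)$ is extreme or zero. These $X$ span $\mX$, which proves~\eqref{eq:mj}.

\medskip\emph{Step 4: coupling different blocks.} The state is not Markov, so by~\eqref{eq:hjpw} some $\Delta_j$ is nonzero. Fix such a $j$; the factor $M_j$ is trivial. By (P2) there are $X^*\in\mX$, a unit vector $v$ with $x_j(X^*)v=0$, and a Hermitian $B$ on $E$, such that the functional $\delta(X)=\Tr[B\Delta_j(X)]$ satisfies $\delta(X^*)\neq0$. Let $\mX_v=\{X\in\mX:x_j(X)v=0\}$.

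Let $k$ be any block with $\Delta_k=0$. Take $w\in\sH_{L_k}$ and a unit vector $\mu\in\sH_{M_k}$. Use~\eqref{eq:F1} with $H=|w\otimes\mu\>\<v|\otimes B$, and apply both sides to $v$. For $X\in\mX_v$, Eq.~\eqref{eq:block} gives
\[
\delta(X)\,w\otimes\mu-x_k(X)w\otimes\Tr_E[\tau^kB]\mu=\hat XS'v .
\]
Project onto block $k$ and contract with $\mu$. The result is $\delta(X)w=x_k(X)w'$, where $w'$ does not depend on $X$. Letting $w$ run over a basis, we get an operator $F$ with $x_k(X)F=\delta(X)\openone$ on $\mX_v$. The choice $X=X^*$ shows that $F$ is invertible. Thus $x_k(X)=\delta(X)F^{-1}$ on $\mX_v$.

It follows that $X_Q=0$ as soon as $x_j(X)=0$, $\delta(X)=0$, and $x_k(X)=0$ for every $k\ne j$ with $\Delta_k\ne0$. The first two conditions amount to at most $2d_j$ real linear equations. This is clear if $d_j=1$. If $d_j\ge2$, the first condition implies the second by (P1), and~\eqref{eq:mj} applies. By~\eqref{eq:mj}, each remaining $k$ adds at most $2d_k$ equations. Hence $m\le2\sum_kd_k\le2d$.

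If the steered states of $Q$ commute, then $\mA$ is commutative and all $d_k=1$. Suppose that $x_j(X)=\delta(X)=0$ but $x_k(X)\ne0$ for some $k$. For a suitable real $s$, both $x_j$ and $x_k$ vanish at $X^*+sX$, while $\delta$ does not. This contradicts (P1). The two equations $x_j(X)=\delta(X)=0$ therefore force $X_Q=0$, and $m\le2$. This proves (iii).\qed

\section{Proof of Theorem~\ref{theo:complete}}

In both~\eqref{eq:hjpw} and~\eqref{eq:normal} we have $m\le\sum_j(\dim\sH_{L_j})^2$. So $m=d^2$ forces a single block with $L=Q$. In particular, a Markov state has the form $\rho_{RQ}\otimes\tau_E$. Conversely, if~\eqref{eq:qubit} holds with $\Delta\ne0$, the element of $\mX$ with $X_Q=|0\>\<0|$ has the indefinite block $\Delta$. Then $\|X\|_1>\|X_Q\|_1$, and the state is not Markov. This proves the last assertion.

The implication (b)$\Rightarrow$(a) is trivial. For $d\ge3$ we have $m>2d$, so (a) implies the Markov condition by Theorem~\ref{theo:fixed}(iii), and hence (c). A factorized environment gives (b). From now on let $d=2$, and for $\gamma\ge0$ write $\mN_\gamma(Z)=\Tr_E[U(Z\otimes\gamma)U^\dag]$.

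\medskip\emph{(a) implies (c).} We may assume that the state is not Markov. By~\eqref{eq:block} and (P1),
\[
X=X_Q\otimes\tau+\openone\otimes\Delta(X_Q),
\]
where $\Delta(\cdot)$ is linear with traceless values. The $X_Q$ exhaust the Hermitian operators, so the channel in~\eqref{eq:cp} must be $\mE(Z)=\mN_\tau(Z)+\Tr_E[U(\openone\otimes\Delta(Z))U^\dag]$. If it has Kraus operators $K_a$, then
\[
\phi(U):=\frac12\sum_{\mu=0,x,y,z}\Tr[\sigma_z\sigma_\mu\sigma_z\,\mE(\sigma_\mu)]=\sum_a|\Tr[\sigma_zK_a]|^2\ge0 ,
\]
where $\sigma_0=\openone$. For unit vectors $e,f\in\sH_E$, let $U_t$ rotate the plane of $|0,e\>$ and $|1,f\>$ by the angle $t$, and fix its orthogonal complement. We evaluate $\phi(U_t)$ term by term.

The map $\mN_\tau$ contributes $\Tr[W\tau W^\dag]$, with $W=\Tr_Q[\sigma_zU_t]=(\cos t-1)(|e\>\<e|-|f\>\<f|)$. This is $O(t^4)$. The term with $\Delta(\sigma_0)$ vanishes by tracelessness. The terms with $\Delta(\sigma_x)$ and $\Delta(\sigma_y)$ are odd in $t$, because $U_{-t}=\sigma_zU_t\sigma_z$. For the last term, $\Tr_Q[U_t^\dag\sigma_zU_t]=(\cos2t-1)(|e\>\<e|-|f\>\<f|)$. Hence, for small $t$,
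\[
0\le\phi(U_t)+\phi(U_{-t})=(\cos2t-1)\big(\<e|\Delta(\sigma_z)|e\>-\<f|\Delta(\sigma_z)|f\>\big)+O(t^4).
\]
Since $e$ and $f$ are arbitrary, $\Delta(\sigma_z)$ is scalar, and so zero. A change of basis on $Q$ gives $\Delta(\sigma_x)=\Delta(\sigma_y)=0$ too. Thus $\Delta(Z)=\Tr[Z]\,\Delta$ for a fixed traceless $\Delta$, which is~\eqref{eq:qubit}. The eigenvalue condition is~\eqref{eq:sorted} for $X_Q=|0\>\<0|$.

\medskip\emph{(c) implies (b).} Put $\kappa=\lambda_{\max}(\Delta)$, $\alpha=\tau+\Delta-\kappa\openone$, and $\beta=\kappa\openone-\Delta$. Then $\alpha,\beta\ge0$, $\alpha+\beta=\tau$, and $\Tr\beta=n\kappa$. Let $\Theta(Z)=\Tr[Z]\openone-Z=\sigma_yZ^{T}\sigma_y$ be the qubit spin flip. By~\eqref{eq:qubit}, every $X\in\mX$ satisfies
\[
X=X_Q\otimes\alpha-\Theta(X_Q)\otimes\beta+\kappa\Tr[X_Q]\,\openone_{QE}.
\]
The last term is invariant under every unitary $U$, and $\Tr\mN_\beta(\Theta(X_Q))=n\kappa\Tr X_Q$. Therefore
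\[
\Tr_E[UXU^\dag]=\mN_\alpha(X_Q)-\mN_\beta(\Theta(X_Q))+n\kappa\Tr[X_Q]\,\openone_Q=(\mN_\alpha+\Theta\circ\mN_\beta\circ\Theta)(X_Q).
\]
If $\mN_\beta$ has Kraus operators $K_a$, then $\Theta\circ\mN_\beta\circ\Theta$ has Kraus operators $\sigma_y\overline{K_a}\sigma_y$. The map on the right is thus completely positive. It preserves the trace because $\Tr\alpha+\Tr\beta=1$.\qed

\end{document}
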